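\documentclass[10pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Capacity Upper Bounds for the\\ 2-Layer $N$-Relay Symmetric Gaussian Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the 2-layer $N$-relay symmetric Gaussian network, a source reaches a destination through two layers of $N$ relays. Every transmitter has unit power, and all channels between two adjacent layers have the same gain. Thakor and Abbas gave two upper bounds on the capacity of this network, extending a bound of Niesen and Diggavi for one layer. Both derivations symmetrize the input covariance matrix and evaluate its generalized Schur complements. We replace these steps by one average over the cuts of a given size and the minimization of a quadratic in one variable. The result is a single bound that implies both bounds of Thakor and Abbas. It equals the cut-set bound of the network, and its proof involves no correlation between layers.
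\end{abstract}

\section{Introduction}
For most Gaussian relay networks only bounds on the capacity are available. Schein and Gallager \cite{SG} studied the network with two parallel relays. Niesen and Diggavi \cite{ND} treated $N$ parallel relays and, for symmetric gains, derived from the cut-set bound an upper bound with one correlation coefficient. Thakor and Abbas \cite{TA} added a second layer of relays. Their main result \cite[Theorem 2]{TA} is a pair of upper bounds in which the correlation coefficients of the two layers are optimized separately.

The proof in \cite{TA} subtracts minimum mean square error (MMSE) estimates from the relay signals and reduces their $2N\times 2N$ covariance matrix to a form with three parameters. It then computes Schur complements by block inversion, examines the singular cases, and removes the parameter that couples the layers. As \cite{TA} observes, the last hop can instead be bounded by the one-layer method of \cite{ND}. That shorter route still needs the matrix argument of \cite{ND}: one must justify symmetrizing the covariance matrix inside a generalized Schur complement, evaluate this complement, and exclude negative correlation.

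In this paper we take the steps in the opposite order. We fix the estimator first, as a scalar multiple of the sum of the signals that a layer has on the destination side of the cut. Its mean square error is then \emph{linear} in the second moments of the inputs. We can therefore average the error over cuts for an arbitrary input distribution, and pick a cut that is no worse than the average. No matrix is inverted, no concavity or time-sharing argument is needed, and singular covariance matrices require no attention. Beyond the basic rules for entropy, we use only the cut-set bound and the maximum entropy property of the Gaussian distribution.

The idea of subtracting an estimate before bounding the entropy comes from Thomas \cite{Tho} and from \cite{ND}, and the function $\psi$ below is that of \cite{ND}. Our average is the classical second moment calculation for a randomly permuted linear form \cite{WW}; see \cite{ST} for a version for subset sums. Splitting a cut of a layered network into one term per hop is also standard \cite{ADT}. Our contribution is to combine these so that the matrix analysis disappears.

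Section II fixes the model and recalls the one-layer bound. Section III contains the proof, and Section IV concludes.

\section{Network Model}
Let $N\ge1$ and $[N]=\{1,\ldots,N\}$. The source transmits $X_0$, and relay $j\in[N]$ of layer $i\in\{1,2\}$ transmits $X_{ij}$. In each channel use, the two layers and the destination receive
\begin{align*}
Y_{1j}=\sqrt{r_1}\,X_0+Z_{1j},\qquad
Y_{2j}=\sqrt{r_2}\sum_{l=1}^N X_{1l}+Z_{2j},\qquad
Y_3=\sqrt{r_3}\sum_{l=1}^N X_{2l}+Z_3 .
\end{align*}
All signals are real, the gains $r_1,r_2,r_3$ are positive, and the noises are i.i.d.\ standard Gaussian. Each transmitter has average power at most one. A relay sends a function of what it has received earlier, which includes the relaying with one block of delay used in \cite{TA}. The capacity $C(N,r_{1,2,3})$ is the supremum of the rates at which the source can communicate reliably with the destination. Logarithms are to base 2.

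For $n\in\{0,\ldots,N\}$ and $\rho\in[0,1]$, let
\begin{align}
\psi(n,\rho)=n\Big(1+(n-1)\rho-\frac{n(N-n)\rho^2}{1+(N-n-1)\rho}\Big),\label{eq:psi}
\end{align}
where the fraction is read as zero if $n=N$. For $n<N$ the denominator is at least one, so $\psi(n,\cdot)$ is continuous on $[0,1]$ for every $n$. This function comes from the following one-layer bound, which we quote for comparison and do not use.

\begin{theorem}[{\cite[Lemma 7]{ND}}]
The symmetric network with one layer of $N\ge2$ relays and gains $r_1,r_2$ has capacity at most
\begin{align*}
\sup_{\rho\in[0,1)}\ \min_{0\le n\le N}\ \frac12\Big(\log(1+(N-n)r_1)+\log(1+\psi(n,\rho)r_2)\Big).
\end{align*}
\end{theorem}

\begin{remark}
Where \cite{TA} quotes this theorem, the denominator in \eqref{eq:psi} appears as $1-(N-n-1)\rho$. This is a misprint. The sign is plus in \cite{ND}, and also in \cite[Eq.~(16)]{TA} at $\rho_{12}=0$, from which the main theorem of \cite{TA} is obtained. We use \eqref{eq:psi} throughout.
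\end{remark}

\section{Upper bounds on the capacity by averaging over cuts}
A cut is given by two sets $S_1,S_2\subseteq[N]$, where $S_i$ indexes the relays of layer $i$ on the source side. We write $n=|S_1|$, $m=|S_2|$, $S_i^c=[N]\setminus S_i$ and $X_{i,S}=(X_{ij})_{j\in S}$, and similarly for $Y$ and $Z$. Let $U=(X_{1,S_1^c},X_{2,S_2^c})$ be the inputs on the destination side. The value of the cut is
\begin{align*}
J(S_1,S_2)=I(X_0,X_{1,S_1},X_{2,S_2};\,Y_{1,S_1^c},Y_{2,S_2^c},Y_3\mid U).
\end{align*}
The cut-set bound (\cite[Theorem 15.10.1]{CT}; see \cite[Section 19.1]{EK} for Gaussian networks) states that
\begin{align}
C(N,r_{1,2,3})\le\overline C\triangleq\sup\ \min_{S_1,S_2}J(S_1,S_2).\label{eq:cutset}
\end{align}
The supremum is over all joint distributions of the inputs, independent of the noises, in which every input has second moment at most one. We call these distributions admissible.

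We first bound the value of one cut. Take any real numbers $a_1,a_2$ and put
\begin{align}
W_i=\sum_{j\in S_i}X_{ij}-a_i\sum_{j\in S_i^c}X_{ij},\qquad i=1,2.\label{eq:W}
\end{align}
The sum of all inputs of layer $i$ differs from $W_i$ by a function of $U$. Hence $Y_{1,S_1^c}$, $Y_{2,S_2^c}$ and $Y_3$ differ by functions of $U$ from
\begin{align*}
V_1=(\sqrt{r_1}\,X_0+Z_{1j})_{j\in S_1^c},\qquad
V_2=(\sqrt{r_2}\,W_1+Z_{2j})_{j\in S_2^c},\qquad
V_3=\sqrt{r_3}\,W_2+Z_3,
\end{align*}
respectively. By the chain rule, and because conditioning does not increase entropy,
\begin{align}
J(S_1,S_2)&=h(V_1,V_2,V_3\mid U)-h(Z_{1,S_1^c},Z_{2,S_2^c},Z_3)\nonumber\\
&\le\big[h(V_1)-h(Z_{1,S_1^c})\big]+\big[h(V_2)-h(Z_{2,S_2^c})\big]+\big[h(V_3)-h(Z_3)\big],\label{eq:split}
\end{align}
where an empty vector has entropy zero. Each $V_i$ consists of some number $d$ of noisy copies of one scalar signal. If that signal has variance $v$, then $V_i$ has covariance matrix $\mathbf I_d+v\mathbf 1\mathbf 1^T$, whose determinant is $1+dv$. The Gaussian distribution maximizes entropy for a given covariance matrix \cite[Theorem 8.6.5]{CT}, so the corresponding bracket in \eqref{eq:split} is at most $\frac12\log(1+dv)$. Bounding variances by second moments, we have proved the following.

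\begin{lemma}\label{lem:cut}
For every admissible distribution, every cut and all real $a_1,a_2$,
\begin{align*}
J(S_1,S_2)\le\frac12\Big(\log(1+(N-n)r_1)+\log(1+(N-m)\E[W_1^2]\,r_2)+\log(1+\E[W_2^2]\,r_3)\Big).
\end{align*}
\end{lemma}

It remains to make $\E[W_i^2]$ small. Since $W_i$ involves layer $i$ only, the set $S_i$ and the number $a_i$ can be chosen for each layer by itself.

\begin{lemma}\label{lem:avg}
Let $X_1,\ldots,X_N$ be real random variables with $\E[X_j^2]\le1$. There is a $\rho\in[0,1]$ such that, for every $n\in\{0,\ldots,N\}$, some set $S\subseteq[N]$ of size $n$ and some real $a$ satisfy
\begin{align*}
\E\Big[\Big(\sum_{j\in S}X_j-a\sum_{j\in S^c}X_j\Big)^2\Big]\le\psi(n,\rho).
\end{align*}
\end{lemma}

\begin{IEEEproof}
Let $p$ be the average of $\E[X_j^2]$ over $j$, and let $q$ be the average of $\E[X_jX_l]$ over $j\ne l$, with $q=0$ if $N=1$. Then $p\le1$, and $q\le1$ by the Cauchy--Schwarz inequality. Put $\rho=\max\{q,0\}$.

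Given $n$, write $k=N-n$. For a set $S$ of size $n$, let $c_j=1$ on $S$ and $c_j=-a$ on $S^c$. The two sums
\begin{align*}
A=\sum_j c_j^2=n+ka^2,\qquad B=\sum_{j\ne l}c_jc_l=n(n-1)-2nka+k(k-1)a^2
\end{align*}
do not depend on $S$. We choose $a$ to minimize
\begin{align*}
A+\rho B=n(1+(n-1)\rho)-2nk\rho\,a+k(1+(k-1)\rho)\,a^2,
\end{align*}
namely
\begin{align}
a=\frac{n\rho}{1+(k-1)\rho}\quad\text{if }k\ge1,\qquad a=0\quad\text{if }k=0.\label{eq:a}
\end{align}
Substitution gives $A+\rho B=\psi(n,\rho)$.

Now average over all sets $S$ of size $n$. By symmetry, each $c_j^2$ averages to $A/N$, and each $c_jc_l$ with $j\neq l$ averages to $B/(N(N-1))$. Therefore
\begin{align*}
\binom Nn^{-1}\sum_{|S|=n}\E\Big[\Big(\sum_jc_jX_j\Big)^2\Big]=pA+qB\le A+\rho B=\psi(n,\rho).
\end{align*}
For the inequality, note that $pA\le A$, and that $q=\rho$ unless $q<0$. If $q<0$, then $\rho=0$ and $a=0$, so $qB=qn(n-1)\le0=\rho B$. At least one set $S$ does not exceed the average.
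\end{IEEEproof}

The two lemmas give the main result. Bounds \eqref{eq:TA1} and \eqref{eq:TA2} below are those of \cite[Theorem 2]{TA}. They are stated there for certain minimizing pairs $(n^*,m^*)$, and we obtain them for all pairs.

\begin{theorem}\label{thm:main}
For the 2-layer $N$-relay symmetric Gaussian network,
\begin{align}
C(N,r_{1,2,3})\le\overline C\le\sup_{\rho_1,\rho_2\in[0,1)}\ \min_{n,m\in\{0,\ldots,N\}}F(n,m,\rho_1,\rho_2),\label{eq:main}
\end{align}
where
\begin{align*}
F(n,m,\rho_1,\rho_2)=\frac12\Big(\log(1+(N-n)r_1)+\log(1+(N-m)\psi(n,\rho_1)r_2)+\log(1+\psi(m,\rho_2)r_3)\Big).
\end{align*}
Consequently, for all $n,m\in\{0,\ldots,N\}$,
\begin{align}
C(N,r_{1,2,3})\le\frac12\Big(&\log(1+(N-n)r_1)+(N-m)\sup_{\rho_1\in[0,1)}\log(1+\psi(n,\rho_1)r_2)\nonumber\\
&+\sup_{\rho_2\in[0,1)}\log(1+\psi(m,\rho_2)r_3)\Big),\label{eq:TA1}
\end{align}
and, if $N-m\ge1$,
\begin{align}
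C(N,r_{1,2,3})\le\frac12\Big(&\log(1+(N-n)r_1)+N-m-1+\sup_{\rho_1\in[0,1)}\log(1+\psi(n,\rho_1)r_2)\nonumber\\
&+\sup_{\rho_2\in[0,1)}\log(1+\psi(m,\rho_2)r_3)\Big).\label{eq:TA2}
\end{align}
\end{theorem}

\begin{IEEEproof}
Fix an admissible distribution. Lemma \ref{lem:avg}, applied to each layer, gives numbers $\rho_1,\rho_2\in[0,1]$ that do not depend on $n$ or $m$. For every pair $(n,m)$ it also gives sets $S_1,S_2$ of these sizes and numbers $a_1,a_2$ with $\E[W_1^2]\le\psi(n,\rho_1)$ and $\E[W_2^2]\le\psi(m,\rho_2)$. By Lemma \ref{lem:cut},
\begin{align*}
\min_{S_1,S_2}J(S_1,S_2)\le\min_{n,m}F(n,m,\rho_1,\rho_2).
\end{align*}
The right side is continuous in $(\rho_1,\rho_2)$, so its suprema over $[0,1]^2$ and $[0,1)^2$ agree. With \eqref{eq:cutset}, this proves \eqref{eq:main}.

Next, replace the minimum in \eqref{eq:main} by the term of any fixed pair $(n,m)$, and put $d=N-m$ and $x=\psi(n,\rho_1)r_2\ge0$. The inequality $1+dx\le(1+x)^d$ gives \eqref{eq:TA1}. For $d\ge1$, the inequality $1+dx\le d(1+x)\le2^{d-1}(1+x)$ gives \eqref{eq:TA2}.
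\end{IEEEproof}

This completes the proof of the theorem of \cite{TA}. The rest of the section compares the bounds and is not needed for it.

\begin{remark}
The statement in \cite[Lemma 3]{TA}, that joint optimization brings no improvement, also follows. The bounds \cite[Eqs.~(29), (30)]{TA} are suprema over $\rho_1$, $\rho_2$ and a correlation $\rho_{12}$ between the layers. Restricting them to $\rho_{12}=0$ and $\rho_1,\rho_2\in[0,1)$ cannot increase them. The restricted expressions are still upper bounds on the capacity, because they dominate \eqref{eq:main} by the two inequalities at the end of the last proof.
\end{remark}

In fact nothing is lost between the cut-set bound and \eqref{eq:main}.

\begin{proposition}\label{prop:exact}
The right side of \eqref{eq:main} equals $\overline C$. The supremum in \eqref{eq:cutset} may be restricted to Gaussian inputs for which the source and the two layers are mutually independent.
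\end{proposition}

\begin{IEEEproof}
Given $\rho_1,\rho_2\in[0,1)$, let $X_{ij}=\sqrt{\rho_i}\,G_i+\sqrt{1-\rho_i}\,G_{ij}$, where $X_0$ and all the $G_i$ and $G_{ij}$ are independent standard Gaussian variables. Take any cut and choose $a_1,a_2$ by \eqref{eq:a}. In the notation of the proof of Lemma \ref{lem:avg}, $\E[W_1^2]=A+\rho_1B=\psi(n,\rho_1)$, and for $j\in S_1^c$,
\begin{align*}
\E[W_1X_{1j}]=n\rho_1-a_1(1+(N-n-1)\rho_1)=0 .
\end{align*}
The same holds in the second layer, with $m$ and $\rho_2$. Thus $X_0,W_1,W_2,U$ are jointly Gaussian, centered and mutually independent. So \eqref{eq:split} and the entropy bounds after it are equalities, and $J(S_1,S_2)=F(n,m,\rho_1,\rho_2)$ for every cut. Minimizing over cuts and taking the supremum over $\rho_1,\rho_2$ shows that $\overline C$ is at least the right side of \eqref{eq:main}.
\end{IEEEproof}

\begin{remark}
The proofs apply unchanged to $L$ layers of $N$ relays, with a common gain $r_i$ in hop $i$ for $i=1,\ldots,L+1$. One defines $W_i$ by \eqref{eq:W} in every layer, obtains $L+1$ brackets in \eqref{eq:split}, and uses Lemma \ref{lem:avg} once per layer. The cut-set bound of that network is therefore
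\begin{align*}
\sup_{\rho_1,\ldots,\rho_L\in[0,1)}\ \min_{n_1,\ldots,n_L\in\{0,\ldots,N\}}\ \frac12\sum_{i=1}^{L+1}\log(1+d_i\,v_{i-1}\,r_i),
\end{align*}
where $v_0=d_{L+1}=1$, and $d_i=N-n_i$ and $v_i=\psi(n_i,\rho_i)$ for $1\le i\le L$.
\end{remark}

\section{Conclusion and future directions}
We obtained the bounds of Thakor and Abbas from one entropy inequality and one average over cuts. The same argument evaluates the cut-set bound of the symmetric network exactly, for any number of layers, with one correlation coefficient per layer. For the cut-set bound, this answers the question raised in \cite{TA} of whether correlation across layers must be optimized in symmetric $L$-layer networks: it need not be.

We have not determined the capacity. By Proposition \ref{prop:exact}, any improvement of \eqref{eq:main} must go beyond the cut-set bound, as Wu and \"Ozg\"ur \cite{WO} did for the Gaussian primitive relay channel. Unequal gains are another direction, since our proof relies on all relays of a layer receiving the same unweighted sum.

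\end{document}
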